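# Transfer Learning under Common Shocks: Minimax Rates for Time Series Observed on the Same Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse target series and a dense source series that cover the same period are often hit by the same shocks. This paper determines what that dependence is worth for estimating a time-varying regression function. We obtain the minimax uniform risk up to constants, logarithms included. It is an explicit function of the two sample sizes, the curvature of the cross-domain bias, the size of the idiosyncratic noise, the loading on the common shock, and the distance between contemporaneous covariates. When the errors are moderately correlated, the rate has the usual form of a source rate plus a bias rate. When they are strongly correlated, it can be polynomially faster than the source rate, provided that the two series differ in loading or in covariates. Unequal loadings reverse the roles of the samples: the sparse series supplies the fine structure and the dense series corrects the bias. Unequal covariates reduce the dimension of the problem left to the source, eventually to one.

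## 1 Introduction

Regression relationships between economic time series tend to drift. Local stationarity (Dahlhaus, 1997) describes this drift on the rescaled time interval $[0,1]$, and Vogt (2012) developed the corresponding theory for a regression function $m(u,x)$ of time $u$ and a $d$-dimensional covariate $x$. Smoothing in $d+1$ directions takes many observations, which makes auxiliary series attractive.

Park (2025) proposed a transfer estimator for this setting. It fits a source series of length $T_1$ and corrects the fit by smoothing the residuals of a target series of length $T_0\le T_1$. Suppose that the Hessian of the difference between the two regression functions is bounded by $\eta$. In the most favorable case, Park's uniform error bound is
$$
\Big(\frac{\log T_1}{T_1}\Big)^{\frac{2}{d+5}}+\eta^{\frac{d+1}{d+5}}\Big(\frac{\log T_0}{T_0}\Big)^{\frac{2}{d+5}}. \tag{1}
$$
The joint law of the two series plays no part in this analysis. Yet they run on the same clock. In Park's application they are U.S. and Korean fuel prices over the same fifteen years, exposed to the same oil market. We therefore ask how much can be gained from the fact that source and target are observed *on the same dates*.

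Minimax theory for transfer has mostly treated independent samples. This includes the work on smooth offsets (Lin and Reimherr, 2024; Cai and Pu, 2024) and the recent work on rates that beat both samples under covariate shift (Zhou and Yang, 2025; Zamolodtchikov, 2026). Efficiency gains from correlated equations go back to Zellner (1962), and Wang (2003) obtained such gains in the constants of kernel regression. The closest work is that of Xia and Wainwright (2024), who denoise a response with an abundantly observed helper variable. Their bound is the rate of a fully labeled large sample plus an overhead. Like (1), it does not fall below the rate of the large sample.

Our first contribution is the exact order of the minimax risk, uniformly in all the parameters above. The second is a description of when the source rate can be beaten. With equal loadings and a shared covariate it cannot, however strong the correlation. A difference in either one can remove this barrier, and with unequal loadings even the rate $T_1^{-1/2}$ can be attained over a full Hölder ball. The third is an explicit optimal estimator. One version uses the joint density of the covariates. A second does not, and is optimal in all the principal cases.

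Several ingredients are borrowed. The effect of unequal loadings on a single unknown mean is elementary generalized least squares. Hall and Yatchew (2007) showed that data on derivatives reduce nonparametric dimension. The recovery of levels from differences by flows, and its dependence on dimension, are familiar from electrical networks (Barooah and Hespanha, 2007). Our correction step uses cross-fitting (Chernozhukov et al., 2018).

Section 2 introduces the model, Section 3 presents the estimator and the main theorems, and Section 4 evaluates the rate. Proofs appear in the Appendix.

## 2 Transfer learning framework

### 2.1 Model Setup

Let $S=[0,1]^d$, $D=d+1$, and $T_1=kT_0$ for an arbitrary integer $k\ge1$. We observe two triangular arrays with covariates in $S$,
$$
Y_t^{(0)}=m^{(0)}\big(t/T_0,X_t^{(0)}\big)+\varepsilon_t^{(0)}\quad(t\le T_0),\qquad
Y_j^{(1)}=m^{(1)}\big(j/T_1,X_j^{(1)}\big)+\varepsilon_j^{(1)}\quad(j\le T_1).
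$$
The goal is to estimate $m^{(0)}$ in the supremum norm on $[0,1]\times S$. The bias function is $b=m^{(0)}-m^{(1)}$.

Target observation $t$ and source observation $kt$ share the date $u_t=t/T_0$. Put
$$
Z_t^{(0)}=(u_t,X_t^{(0)}),\qquad Z_t^{(1)}=(u_t,X_{kt}^{(1)}),\qquad W_t=(X_t^{(0)},X_{kt}^{(1)}).
$$
We write $\varepsilon_t^{(0)}=\lambda\varepsilon_{kt}^{(1)}+\zeta_t$, where $\lambda$ is the *loading* and $\zeta_t$ is idiosyncratic noise of size $\tau$. The common shock cancels in
$$
\Delta_t:=Y_t^{(0)}-\lambda Y_{kt}^{(1)}=F(u_t,W_t)+\zeta_t,\qquad F(u,x,x'):=m^{(0)}(u,x)-\lambda m^{(1)}(u,x').
$$
On the diagonal $x=x'$, the function $F$ equals
$$
c:=m^{(0)}-\lambda m^{(1)}=(1-\lambda)m^{(1)}+b. \tag{2}
$$

A parameter $\delta\in[0,1]$ measures the distance between contemporaneous covariates. With $|\cdot|$ the maximum norm, let $\Omega=\{(x,x')\in S^2:|x-x'|\le\delta\}$. Let $\nu$ be $\delta^{-d}$ times Lebesgue measure on $\Omega$, or the uniform law on the diagonal if $\delta=0$. A shared covariate has $\delta=0$, and independent covariates have $\delta=1$. Intermediate values are motivated by Park's pairing of a daily crude oil price with its weekly average.

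### 2.2 Assumptions

Fix $s>0$, $C_0\ge2$ and $0\le\gamma<s/D$. Set $r=\lceil s\rceil$ and $\xi=(s-\gamma D)/(5s+3D)$. Let $[g]_s$ be the largest $(s-r+1)$-Hölder constant of the partial derivatives of $g$ of order $r-1$. Let $\mathcal H$ consist of the functions with $[g]_s\le1$ whose derivatives of orders $0,\dots,r-1$ are bounded by one. Park's setting corresponds to $s=2$.

**(C1) Smoothness.** We have $m^{(1)},b\in\mathcal H$ and $[b]_s\le\eta$, where $\eta\in[0,1]$.

**(C2) Design densities.** Every covariate has a density on $S$ with values in $[1/C_0,C_0]$.

**(C3) Contemporaneous covariates.** We have $\mathbb E|X_t^{(0)}-X_{kt}^{(1)}|^2\le C_0\delta^2$. On $\Omega$, the law of $W_t$ has a $\nu$-density $p_t$ with values in $[1/C_0,C_0]$.

**(C4) Mixing.** The sequences $(W_t)$ and $(X_j^{(1)})$ each have $\beta$-mixing coefficients $\beta(i)\le C_0\,i^{-(3/2+\gamma)/\xi}$.

**(C5) Errors.** We have $1/C_0\le|\lambda|\le C_0$ and $T_0^{-\gamma}\le\tau\le C_0$. Each of the vectors $e=\varepsilon^{(1)}$ and $e=\zeta/\tau$ satisfies $\mathbb E[\exp(\alpha^\top e)\mid\text{all covariates}]\le\exp(\|\alpha\|^2/2)$ for all $\alpha$.

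The covariate laws may vary with time in any way compatible with these bounds, so no stationary approximation is needed. For example, (C3) holds if $X_t^{(0)}$ is obtained by adding independent uniform noise on $[-\delta,\delta]^d$ to $X_{kt}^{(1)}$ and reflecting at the boundary. Condition (C5) permits serial correlation and heteroskedasticity. Independent standard normal errors satisfy it with $\lambda=1$ and $\tau=\sqrt2$.

Constants implied by $\lesssim$ and $\asymp$ depend only on $(s,d,\gamma,C_0)$, and $T_0$ is assumed to exceed such a constant. The parameters $k,\eta,\delta,\lambda,\tau$ may all vary with $T_0$.

### 2.3 The rate function

Bandwidths range over the dyadic numbers $1,\frac12,\frac14,\dots$ The classical uniform rate in dimension $p$, for $n$ observations and Hölder constant $L$, is
$$
\rho_p(L,n):=\min_h\Big\{Lh^s+\sqrt{\frac{\log(e/h)}{nh^p}}\Big\}\asymp n^{-1/2}+L^{\frac p{2s+p}}\Big(\frac{\log(e+L^2n)}n\Big)^{\frac s{2s+p}} .
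$$
Define
$$
M=T_0/\tau^2,\qquad \kappa=|1-\lambda|,\qquad \bar\eta=\min(1,\eta/\kappa),
$$
with $\bar\eta=1$ if $\kappa=0$. Thus $M$ is the effective sample size of the differences $\Delta_t$. For $n>0$ put
$$
N_n(w)=n+M\min(1,\delta^2/w^2),\qquad V_n(h)=\frac1{nh}+\sum_{h\le w\le1}\frac1{h\,w^dN_n(w)},
$$
$$
\sigma_n(h)=\sqrt{V_n(h)\log(e/h)},\qquad R(L,n)=\min_h\{Lh^s+\sigma_n(h)\}.
$$
The quantity $N_n(w)$ is the information that $n$ direct observations and the differences together carry about features of width $w$ in $x$. The term $1/(nh)$ accounts for the part of the function that depends on time alone. Our rate is
$$
\boxed{\ \Psi=R(1,\,T_1+\kappa^2M)+R(\bar\eta,\,T_1)+\rho_D(\eta,M).\ } \tag{3}
$$

## 3 Transfer learning under common shocks

### 3.1 Estimation Procedure

Let $\mathcal P_{h,w}$ be the space of functions that are polynomials of degree at most $r$ in each variable on every box $I\times Q$. Here $I$ is a dyadic interval of length $h$ and $Q$ is a dyadic cube of side $w$. Write $\mathcal P_h=\mathcal P_{h,h}$, and let $\mathcal P_{h,2}$ consist of the members of $\mathcal P_h$ that do not depend on $x$. The orthogonal projections onto these spaces, $\Pi_{h,w}$ and $\Pi_h$, refer to the first of the inner products
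$$
\langle f,g\rangle=\frac1{T_0}\sum_t\int_S (fg)(u_t,x)\,dx,\qquad \langle F,\Phi\rangle_\nu=\frac1{T_0}\sum_t\int (F\Phi)(u_t,\cdot)\,d\nu .
$$

Call the loading gap *active* if $M>T_1$, $\kappa^2M>T_1$ and $\eta<\kappa$. The tuning parameters are as follows.

- Put $n=T_1+\kappa^2M$ if the gap is active, and $n=T_1$ otherwise.
- Let $h$ attain $R(1,n)$, and let $h_b$ attain $\rho_D(\eta,M)$.
- If the gap is active, let $H$ be the larger of $h$ and a bandwidth attaining $R(\bar\eta,T_1)$. Otherwise let $H=h$.
- Let $h_*$ be dyadic with $T_0h_*^D\asymp T_0^{5\xi}$. If $\delta>0$, let $\delta'$ be the dyadic number in $(\delta/4,\delta/2]$.

**Step 1. Source fit.** Let $\check m$ be the least squares fit to the source sample over $\mathcal P_h$. If $M\le T_1$, set $\hat m^{(1)}=\check m$ and go to Step 4.

**Step 2. Fit to the differences.** Regress $\Delta_t$ on $(u_t,W_t)$ by least squares, separately on each of the following regions. Here $I$ and $Q$ are dyadic of side $h_*$.

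- If $\delta=0$ or $\delta'<h_*$, the regions are $I\times\{(x,x')\in\Omega:x'\in Q\}$. We fit a polynomial of degree at most $r$ in each variable.
- Otherwise the regions are $I\times U\times U'$, where $U,U'$ are dyadic cubes of side $\delta'$ that coincide or share a face. We fit $g_0(u,x)-g_1(u,x')$ with $g_0,g_1\in\mathcal P_{h_*}$.

Call the result $\hat F$. For $\Phi$ supported on the regions, the *plug-in* estimate of $\langle F,\Phi\rangle_\nu$ is $\hat\Lambda(\Phi)=\langle\hat F,\Phi\rangle_\nu$.

For the *corrected* estimate, let $q=\lceil T_0^\xi\rceil$, and let $\hat F_t$ be the same fit computed from the dates congruent to $t+q$ modulo $2q$. Set
$$
\hat\Lambda(\Phi)=\frac1{T_0}\sum_t\Big[\int(\Phi\hat F_t)(u_t,\cdot)\,d\nu+\frac{\Phi(u_t,W_t)}{p_t(W_t)}\big\{\Delta_t-\hat F_t(u_t,W_t)\big\}\Big],
$$
where the second term is zero if $(u_t,W_t)$ lies outside the regions.

Appendix B constructs explicit linear maps $\mathcal A$ and, for $\delta>0$, $\mathcal B$ such that, for $f\in\mathcal P_h$,
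$$
\langle F,\mathcal Af\rangle_\nu=\langle c,f\rangle,\qquad \langle F,\mathcal Bf\rangle_\nu=\lambda\langle m^{(1)},f-\Pi_{h,2}f\rangle. \tag{4}
$$
Define $\tilde c,\tilde m\in\mathcal P_h$ by $\langle\tilde c,f\rangle=\hat\Lambda(\mathcal Af)$ and $\langle\tilde m,f\rangle=\hat\Lambda(\mathcal Bf)/\lambda$ for all $f\in\mathcal P_h$. If $\delta=0$, set $\tilde m=0$.

**Step 3. Transfer from target to source.** For $(\ell,n')\in\{(H,T_1),(h,n)\}$, let $w$ be the smallest dyadic number $w\ge\ell$ with $M\min(1,\delta^2/w^2)\le n'$. If there is none, let $w=2$. The operator
$$
\mathcal S_{\ell,n'}f=\Pi_{\ell,w}f+(\Pi_\ell-\Pi_{\ell,w})\tilde m
$$
replaces the fine features of $f$ in $x$ by those of $\tilde m$. Put $f_1=\mathcal S_{H,T_1}\check m$. If the gap is not active, let $\hat m^{(1)}=f_1$. If it is active, let
$$
\hat m^{(1)}=\mathcal S_{h,n}\Big(f_1+\frac{(\Pi_h-\Pi_H)\tilde c}{1-\lambda}\Big).
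$$
This uses (2): at scales finer than $H$ the bias is negligible, so $c/(1-\lambda)$ can stand in for $m^{(1)}$.

**Step 4. Bias correction.** Let $\hat b$ be the least squares fit over $\mathcal P_{h_b}$, at the points $Z_t^{(0)}$, to the responses
$$
Y_t^{(0)}-\hat m^{(1)}(Z_t^{(0)})-\lambda\big\{Y_{kt}^{(1)}-\hat m^{(1)}(Z_t^{(1)})\big\}.
$$
These are Park's residuals, less $\lambda$ times the source residual of the same date. Finally, $\hat m^{\rm TL}$ is $\hat m^{(1)}+\hat b$ truncated to $[-2,2]$.

### 3.2 Convergence Rate Analysis

**Theorem 3.1.** *Let the covariates have any law that satisfies the moment bound in (C3), and let $\lambda,\tau$ be as in (C5). Let $\varepsilon^{(1)}\sim N(0,I)$ and $\zeta\sim N(0,\tau^2I)$ be independent of each other and of the covariates. Then*
$$
\inf_{\hat m}\ \sup_{(m^{(1)},b)\text{ satisfying (C1)}}\mathbb E\|\hat m-m^{(0)}\|_\infty\gtrsim\Psi .
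$$

**Theorem 3.2.** *Under (C1)–(C5), the corrected estimator satisfies $\mathbb E\|\hat m^{\rm TL}-m^{(0)}\|_\infty\lesssim\Psi$.*

Thus $\Psi$ is the minimax rate for every covariate law that satisfies (C2)–(C4). The corrected estimator uses the densities $p_t$. The next theorem shows that they are often unnecessary.

**Theorem 3.3.** *Under (C1)–(C5), the plug-in estimator satisfies*
$$
\mathbb E\|\hat m^{\rm TL}-m^{(0)}\|_\infty\lesssim\Psi+T_0^{-\gamma}\sqrt{M/T_1}\;\mathbf 1\{M>T_1\}.
$$
*The last term can be dropped if $\tau\ge T_0^{1/2-\gamma}$, or if each of $\delta$ and $\kappa$ is either zero or at least $1/C_0$.*

For $s=2$ and $d=1$, the setting of Park's numerical work, $\gamma$ can be taken arbitrarily close to one. The plug-in estimator is then optimal for all $\delta$ and $\kappa$ whenever $\tau\ge T_0^{-a}$ for some fixed $a<1/2$.

## 4 Discussion

### 4.1 Discussions on the minimax rate

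*Case 1 ($M\le T_1$).* For both values of $n$ that enter (3), we have $N_n(w)\asymp T_1$. Hence
$$
\Psi\asymp\rho_D(1,T_1)+\rho_D(\eta,M). \tag{5}
$$
This has the form of (1), with $T_0$ replaced by $T_0/\tau^2$. Neither $\kappa$ nor $\delta$ matters.

*Case 2 ($M>T_1$, with $\kappa$ and $\delta$ each zero or of order one).* If $\delta=0$, then $V_n(h)\asymp1/(nh^D)$. If $\delta\asymp1$ and $n\lesssim M$, then $V_n(h)\asymp1/(nh)+1/(Mh^D)$. The order of $\Psi$ is therefore as follows.

| | Shared covariate, $\delta=0$ | Distinct covariates, $\delta\asymp1$ |
|---|---|---|
| Equal loadings, $\kappa=0$ | $\rho_D(1,T_1)$ | $\rho_D(1,M)+\rho_1(1,T_1)$ |
| Unequal loadings, $\kappa\asymp1$ | $\rho_D(1,M)+\rho_D(\eta,T_1)$ | $\rho_D(1,M)+\rho_1(\eta,T_1)$ |

The source that most resembles the target, in the upper left, is the least useful. The lower left entry is (5) with the two sample sizes exchanged, which is the reversal of roles. In the right column the term governed by $T_1$ is one-dimensional for every $d$. The upper right entry does not involve $\eta$, so that gain needs no similarity between the regression functions.

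For example, take $s=2$, $d=1$, $T_1\asymp T_0=T$, $\tau=T^{-1/3}$ and $\eta=T^{-1/4}$. Up to logarithms, (1) gives $T^{-1/3}$. The four minimax rates, read by rows, are
$$
T^{-1/3},\qquad T^{-2/5},\qquad T^{-5/12},\qquad T^{-9/20}.
$$
If instead $b$ is affine, so that $\eta=0$, both rates in the lower row are $T^{-1/2}$, with no logarithm.

*Case 3 ($M>T_1$, $\kappa\le\eta$, arbitrary $\delta$).* Here $\Psi\asymp R(1,T_1)$. Put
$$
G=M\delta^2,\qquad w_*=\sqrt{G/T_1},\qquad h_1=(\log T_1/T_1)^{1/(2s+D)}.
$$
If $w_*\le h_1$, then $N_{T_1}(w)\le2T_1$ for $w\ge h_1$, and $\Psi\asymp\rho_D(1,T_1)$. If $w_*>h_1$, then
$$
\Psi\asymp\rho_D(1,M)+\rho_1(1,T_1)+
\begin{cases}
\rho_1\big(1,\sqrt{T_1G}\big),&d=1,\\
\rho_1\big(1,G/\log(ew_*/h_1)\big),&d=2,\\
\rho_{d-1}(1,G),&d\ge3.
\end{cases}
$$
To see this, note that $1/N_{T_1}(w)\asymp1/M+1/(T_1+G/w^2)$, and that bandwidths $h\le h_1$ suffice. Up to an additive $1/T_1$, the sum $\sum_{h\le w\le1}(T_1w^d+Gw^{d-2})^{-1}$ has order
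$$
(T_1G)^{-1/2},\qquad G^{-1}\log\big(e\min(1,w_*)/h\big),\qquad G^{-1}h^{2-d}
$$
in the three cases. Balancing each part of $\sigma_{T_1}(h)$ against $h^s$ gives the formula. For $d=2$, the logarithm at the balancing bandwidth has the order of $\log(ew_*/h_1)$.

*The range of $\tau$.* The exponent $s/D$ in the restriction on $\gamma$ cannot be increased. Some cube of side $\asymp T_0^{-1/D}$ contains no target observation with probability at least $1/2$. A bump in $b$ on that cube shows that the risk is at least of order $\eta T_0^{-s/D}$ for every $\tau$. For $\eta=1$, very large $T_1$, and $\tau=T_0^{-\gamma}$ with $\gamma>s/D$, this exceeds the order of (3).

### 4.2 Concluding Remarks

A source observed on the target's dates carries information about the target's noise as well as its regression function. Formula (3) accounts for both. It suggests choosing a source that shares the target's shocks, but responds to them with a different strength or has a different covariate.

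Several limitations remain. The exponents improve only when the correlation tends to one; at a fixed correlation the gain is a constant factor. The tuning treats $s,\eta,\lambda,\tau,\delta$ as known. Conditions (C4) and (C5) are stronger than Park's mixing and moment conditions, and (C5) excludes lagged responses as covariates. Outside the cases of Theorem 3.3, we have not determined whether $\Psi$ can be attained without knowing $p_t$.

## References

Barooah, P. and Hespanha, J. P. (2007). Estimation on graphs from relative measurements. *IEEE Control Systems Magazine* 27(4), 57–74.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

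Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Annals of Statistics* 25, 1–37.

Hall, P. and Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. *Annals of Statistics* 35, 300–323.

Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.

Park, J. (2025). Transfer learning and locally linear regression for locally stationary time series. arXiv:2511.12948.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vogt, M. (2012). Nonparametric regression for locally stationary time series. *Annals of Statistics* 40, 2601–2633.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90, 43–52.

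Xia, E. and Wainwright, M. J. (2024). Prediction aided by surrogate training. arXiv:2412.09364.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association* 57, 348–368.

Zhou, L. and Yang, Y. (2025). On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.

## Appendix A

Both appendices use the following inequality, for nonnegative numbers $a_w$ indexed by dyadic $w$:
$$
\int_{\mathbb R^d}\Big(\sum_wa_w\mathbf 1\{|y|\le2w\}\Big)^2dy\lesssim\sum_wa_w^2w^d. \tag{6}
$$
Indeed, the cross term for $w\le w'$ equals $4^d(a_ww^{d/2})(a_{w'}w'^{d/2})(w/w')^{d/2}$, and the last factor decays geometrically.

### A.1 Proof of Theorem 3.1

Consider three submodels, each indexed by one function $g$.

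| $(m^{(1)},b)$ | $m^{(0)}$ | $F(u_t,W_t)$ | $(L,n)$ |
|---|---|---|---|
| $(g,0)$ | $g$ | $(1-\lambda)g(Z_t^{(0)})+\lambda\{g(Z_t^{(0)})-g(Z_t^{(1)})\}$ | $(1,T_1+\kappa^2M)$ |
| $(g,(\lambda-1)g)$ | $\lambda g$ | $\lambda\{g(Z_t^{(0)})-g(Z_t^{(1)})\}$ | $(\bar\eta,T_1)$ |
| $(0,g)$ | $g$ | $g(Z_t^{(0)})$ | $(\eta,M)$ |

In each row, (C1) holds if $g\in(1+C_0)^{-1}L\mathcal H$, and also if $g$ is a sufficiently small constant. We show that each row has minimax risk $\gtrsim R(L,n)$. This suffices, because $V_M(h)\ge1/(2Mh^D)$ gives $R(\eta,M)\gtrsim\rho_D(\eta,M)$.

Given the covariates, the data are equivalent to the independent Gaussian vectors $Y^{(1)}$ and $\Delta$. The Kullback–Leibler divergence from the model $g=0$ therefore satisfies
$$
\mathrm{KL}(g)\lesssim\int g^2d\mu+\frac M{T_0}\sum_t\mathbb E\{g(Z_t^{(0)})-g(Z_t^{(1)})\}^2, \tag{7}
$$
where $\mu$ is a measure on $[0,1]\times S$ of total mass $n$ that does not depend on $g$.

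Let $h$ be the largest dyadic number with $Lh^s\le\sigma_n(h)$. If $h=1$, then $R(L,n)\le2\sigma_n(1)\lesssim n^{-1/2}$. In that case the two hypotheses $g=0$ and $g\equiv c_0n^{-1/2}$, with $c_0$ a small constant, give the claim by (7) and Pinsker's inequality.

Suppose now that $h\le1/2$. Then $R(L,n)\le2L(2h)^s$, so it suffices to prove a lower bound of order $Lh^s$. Write $V=V_n(h)$ and define the weights
$$
a_2=\frac1{nhV},\qquad a_w=\frac1{hw^dN_n(w)V}\quad(h\le w\le1),
$$
which sum to one. Take smooth functions $\chi,\varphi$ with values in $[0,1]$, supported in $[-1,1]^d$ and $(0,1)$ respectively, with $\chi(0)=\varphi(1/2)=1$. For $y\in S$ and $i=0,\dots,1/h-1$, put
$$
\pi_y(x)=a_2+\sum_{h\le w\le1}a_w\chi\Big(\frac{x-y}w\Big),\qquad g_{i,y}(u,x)=A\,\varphi(u/h-i)\,\pi_y(x),\qquad A=c_0Lh^s .
$$
The derivatives of $g_{i,y}$ of order $j\le r$ are $O(Ah^{-j})$. Hence $g_{i,y}\in(1+C_0)^{-1}L\mathcal H$ for small $c_0$. Since $\pi_y(y)=1$, for each fixed $y$ the functions $0,g_{0,y},g_{1,y},\dots$ are at mutual distance at least $A$.

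The Lipschitz property of $\chi$ gives
$$
|\pi_y(x)-\pi_y(x')|\lesssim\sum_wa_w\min\Big(1,\frac{|x-x'|}w\Big)\big(\mathbf 1\{|y-x|\le w\}+\mathbf 1\{|y-x'|\le w\}\big).
$$
By (6), it follows that
$$
\int_S\pi_y(x)^2dy\lesssim a_2^2+\sum_wa_w^2w^d,\qquad
\int_S\{\pi_y(x)-\pi_y(x')\}^2dy\lesssim\sum_wa_w^2w^d\min\Big(1,\frac{|x-x'|^2}{w^2}\Big).
$$
We insert these bounds into (7). Using $\sum_i\varphi(u/h-i)^2\le1$ and the moment bound in (C3), we obtain
$$
\int_Sh\sum_i\mathrm{KL}(g_{i,y})\,dy\lesssim A^2h\Big\{na_2^2+\sum_wa_w^2w^dN_n(w)\Big\}=\frac{A^2}V\le c_0^2\log(e/h).
$$
For small $c_0$ there is thus a point $y$ at which the $1/h\ge2$ alternatives have average divergence at most $\frac1{10}\log(1/h)$. Under this condition, Fano's method (Tsybakov, 2009, Theorem 2.5) shows that every estimator of $g$ errs by at least $A/2$, with probability bounded away from zero, under one of the hypotheses. Since $|\lambda|\ge1/C_0$, the same order holds for $m^{(0)}$. ∎

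## Appendix B

### B.1 Proof of Theorems 3.2 and 3.3

**Bandwidths.** If the gap is not active, then either $\bar\eta=1$ or $\kappa^2M\lesssim T_1$. In both cases $R(1,T_1)\lesssim\Psi$. Since $\sigma_{T_1}$ is nonincreasing, we have in all cases
$$
h^s+\sigma_n(h)+\bar\eta H^s+\sigma_{T_1}(H)\lesssim\Psi. \tag{8}
$$
The definition of $\xi$ gives
$$
h_*^s\asymp T_0^{-\gamma-3\xi},\qquad Mh_*^{2s+D}\lesssim T_0^{-\xi},\qquad 5\xi\le\frac{2s}{2s+D}. \tag{9}
$$
If $h<1$, we compare it with $2h$ and use $\sigma_n(2h)\le\sigma_n(h)/\sqrt2$ to get $\sigma_n(h)\lesssim h^s$. As $V_n(h)\ge h^{-D}/(n+M)$, it follows that $h^{2s+D}\gtrsim1/(T_1+M)$. In the same way, $h_b^{2s+D}\gtrsim1/M$.

By (9), we therefore have $h_b\ge h_*$, and $H\ge h\ge h_*$ whenever $M>T_1$. In all cases $T_1h^D\gtrsim T_1^{5\xi}$.

**Intermediate results.** Norms $\|\cdot\|_p$ refer to the measures that define $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_\nu$. Put $\|\Phi\|_*=\|\Phi\|_2+h_*^{D/2}\|\Phi\|_\infty$ and $\omega_v=\max(1,v/\delta)$. An event is *negligible* if it depends only on the covariates and has probability $\lesssim T_0^{-1/2-\gamma}$. The theorems follow from three results, which are proved below.

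**(i)** There is a linear map $\mathcal A$ that satisfies (4), with $\|\mathcal Af\|_p\lesssim\|f\|_p$ for $p=1,2,\infty$. Next, let $\delta>0$, and let $\psi$ be supported in a dyadic cube $Q$ of side $v$, with $\int\psi=0$. Then there is a function $\Phi_\psi$ such that, for all bounded $g_0,g_1$,
$$
\int\Phi_\psi(x,x')\{g_0(x)-g_1(x')\}\,d\nu=\int\psi g_1,\qquad|\Phi_\psi(x,x')|\lesssim\omega_v\|\psi\|_\infty\mathbf 1\{x'\in Q\}.
$$
For $\delta>0$, both $\mathcal Af$ and $\Phi_\psi$ are supported on products of equal or adjacent $\delta'$-cubes.

**(ii)** Consider any least squares fit $y\mapsto\hat g$ in Steps 1, 2 or 4, with index set $J$ and bandwidth $\ell$. Outside a negligible event, the fit is unique and linear in $y$, and
$$
\|\hat g\|_\infty\lesssim\max_t|y_t|,\qquad \ell^D\|\hat g\|_\infty^2\lesssim\int\hat g^2\lesssim\frac1{|J|}\sum_{t\in J}y_t^2 .
$$
The integral is taken with respect to $du\,dx$ or $du\,d\nu$.

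**(iii)** Fix $O(T_0)$ bounded functions $\Phi$ supported on the regions of Step 2. Outside a negligible event, $\hat\Lambda(\Phi)-\langle F,\Phi\rangle_\nu=\alpha_0+\alpha^\top\zeta/\tau$, where $(\alpha_0,\alpha)$ depends only on the covariates and
$$
\|\alpha\|\lesssim\frac{\|\Phi\|_*}{\sqrt M},\qquad
|\alpha_0|\lesssim\begin{cases}\|\Phi\|_*/\sqrt M&\text{(corrected)},\\ h_*^s\|\Phi\|_1&\text{(plug-in)}.\end{cases}
$$

**Definition of $\mathcal B$.** Let $\mathcal Q_v$ be the piecewise polynomials in $x$, of degree at most $r$ in each variable, on dyadic cubes of side $v$. Let $\mathcal Q_2$ be the constants. The orthogonal complement of $\mathcal Q_{2v}$ in $\mathcal Q_v$ has an orthonormal basis of mean-zero functions $\psi$ with $|\psi|\lesssim v^{-d/2}$. Each is supported in a dyadic cube of side $\min(2v,1)$, and each such cube supports boundedly many of them.

Set $\mathcal B\psi=\Phi_\psi$ and $\mathcal B1=0$, extend linearly, and apply the map at each fixed $u$. Then (4) follows from (i).

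**Two preliminary observations.** Because of the truncation, negligible events contribute $O(T_0^{-1/2-\gamma})$ to the risk, and $T_0^{-1/2-\gamma}\le M^{-1/2}\lesssim\Psi$. We therefore condition on covariates outside these events.

The supremum of a function in $\mathcal P_\ell$ is bounded by a constant times its maximum over $O(\ell^{-D})$ fixed interpolation nodes. Suppose that at each node the function has bias at most $B$, plus a linear form in $\varepsilon^{(1)}$ or $\zeta/\tau$ whose coefficient vector has norm at most $\sigma$. By (C5), its expected supremum is then
$$
\lesssim B+\sigma\sqrt{\log(e/\ell)}. \tag{10}
$$

**The source fit.** By (ii) and Taylor approximation, $\check m$ has bias $O(h^s)$ uniformly, and its weights at any point have norm $\lesssim(T_1h^D)^{-1/2}$. If $M\le T_1$, then $V_{T_1}(h)\ge1/(2T_1h^D)$, and (8) and (10) give $\mathbb E\|\hat m^{(1)}-m^{(1)}\|_\infty\lesssim\Psi$.

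Now let $M>T_1$, and consider first the corrected estimator. Let $(\ell,n',w)$ be as in Step 3, and put $\bar w=\min(w,1)$. The choice of $w$ gives
$$
\frac1{n'\ell\bar w^d}\le2V_{n'}(\ell),\qquad\sum_{\ell\le v<w}\frac{\omega_v^2}{M\ell v^d}\le2V_{n'}(\ell). \tag{11}
$$
The kernel of $\Pi_{\ell,w}$ at a point is supported in one box and bounded by $C/(\ell\bar w^d)$. In particular, these projections are bounded in the supremum norm. By (ii), the noise in $\Pi_{H,w}\check m$ at a point has coefficient norm $\lesssim(T_1H\bar w^d)^{-1/2}$. For $(\ell,n')=(H,T_1)$, (10) and (11) therefore give
$$
\mathbb E\|\Pi_{H,w}(\check m-m^{(1)})\|_\infty\lesssim h^s+\sigma_{T_1}(H). \tag{12}
$$

**The fine features in $x$.** Let $f_z$ be the kernel of $\Pi_\ell-\Pi_{\ell,w}$ at $z=(u,x)$. Let $I$ be the dyadic interval of length $\ell$ that contains $u$. Expanding $f_z$ in the functions $\psi$ and applying (i), we get
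$$
|\mathcal Bf_z(u',y,y')|\lesssim\frac{\mathbf 1\{u'\in I\}}\ell\sum_{\ell\le v<w}\frac{\omega_v}{v^d}\mathbf 1\{|y'-x|\le2v\}.
$$
The marginals of $\nu$ have densities at most $2^d$. We bound the $L^2$ norm by (6). For the supremum norm we use $h_*\le\ell$, Cauchy–Schwarz, and $\sum_{v\ge\ell}(\ell/v)^d\le2$. This yields
$$
\|\mathcal Bf_z\|_*^2\lesssim\sum_{\ell\le v<w}\frac{\omega_v^2}{\ell v^d},\qquad\|\mathcal Bf_z\|_1\lesssim\sum_{\ell\le v<w}\omega_v. \tag{13}
$$
By (4), (iii), (10) and (11),
$$
\mathbb E\|(\Pi_\ell-\Pi_{\ell,w})(\tilde m-m^{(1)})\|_\infty\lesssim\sigma_{n'}(\ell). \tag{14}
$$
Together, (8), (12) and (14) give $\mathbb E\|f_1-\Pi_Hm^{(1)}\|_\infty\lesssim\Psi$.

**The loading gap.** Suppose that the gap is active, and let $w$ correspond to $(h,n)$. By (2),
$$
\begin{aligned}
\hat m^{(1)}-\Pi_hm^{(1)}={}&\Pi_{h,w}(f_1-\Pi_Hm^{(1)})+(\Pi_h-\Pi_{h,w})(\tilde m-m^{(1)})\\
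&+\frac{\Pi_{h,w}(\Pi_h-\Pi_H)b}{1-\lambda}+\frac{\Pi_{h,w}(\Pi_h-\Pi_H)(\tilde c-c)}{1-\lambda}.
\end{aligned}
$$
The first two terms have already been bounded. The third is $O(\eta H^s/\kappa)=O(\bar\eta H^s)$.

For the fourth, note that $\Pi_{h,w}(\Pi_h-\Pi_H)=\Pi_{h,w}-\Pi_{H,\max(w,H)}$. By (i), the kernel $f_z$ of this operator satisfies $\|\mathcal Af_z\|_*^2\lesssim1/(h\bar w^d)$ and $\|\mathcal Af_z\|_1\lesssim1$. Since $\kappa^2M\ge n/2$, results (iii), (10) and (11) bound the expected supremum of the fourth term by $C\sigma_n(h)$.

Finally, $\|\Pi_hm^{(1)}-m^{(1)}\|_\infty\lesssim h^s$. In every case, therefore, $e=\hat m^{(1)}-m^{(1)}$ satisfies $\mathbb E\|e\|_\infty\lesssim\Psi$.

**The bias correction.** The responses in Step 4 equal
$$
b(Z_t^{(0)})+\zeta_t-e(Z_t^{(0)})+\lambda e(Z_t^{(1)}).
$$
By (ii) and (10),
$$
\mathbb E\|\hat b-b\|_\infty\lesssim\eta h_b^s+\sqrt{\frac{\log(e/h_b)}{Mh_b^D}}+\mathbb E\|\hat m^{(1)}-m^{(1)}\|_\infty\lesssim\Psi .
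$$
Truncation cannot increase the error, since $|m^{(0)}|\le2$. This proves Theorem 3.2.

**The plug-in estimator.** Only the bound on $\alpha_0$ changes, and it is used only when $M>T_1$. By the $L^1$ bounds above, the additional error is at most a constant times
$$
h_*^s\Big(\sum_v\omega_v+\kappa^{-1}\mathbf 1\{\text{the gap is active}\}\Big).
$$
The sum runs over the $O(\log T_0)$ scales in (13), and is empty if $\delta=0$. Each of these scales has $\omega_v\le\min(\sqrt{M/T_1},1/\delta)$. If the gap is active, then also $\kappa^{-1}\le\sqrt{M/T_1}$. By (9), the additional error is $\lesssim T_0^{-\gamma}\sqrt{M/T_1}$.

If $\tau\ge T_0^{1/2-\gamma}$, this bound is at most $T_1^{-1/2}\lesssim\Psi$. If each of $\delta,\kappa$ is zero or at least $1/C_0$, the additional error is
$$
\lesssim h_*^s\log T_0\lesssim M^{-s/(2s+D)}\lesssim h^s\lesssim\Psi .
$$
This proves Theorem 3.3. ∎

### B.2 Proof of (i)

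If $\delta=0$, take $\mathcal Af=f$ on the diagonal. Otherwise put $\vartheta=(\delta/\delta')^d\le4^d$, and write $\bar f_U$ for the average of $f$ over a $\delta'$-cube $U$. At each fixed $u$, define
$$
\mathcal Af(x,x')=\vartheta\sum_U\{f(x)+f(x')-\bar f_U\}\mathbf 1_{U\times U}(x,x').
$$
Both marginals of the signed measure $\mathcal Af\,d\nu$ have density $f$, which gives the first identity in (4). The norm bounds follow from Jensen's inequality.

Next assume that $\|\psi\|_\infty\le1$, and let $\bar\psi$ equal $\bar\psi_U$ on each $U$. The function $\psi-\bar\psi$ has mean zero on every $U$. Hence
$$
\Phi^{(1)}(x,x')=-\vartheta\sum_U(\psi-\bar\psi)(x')\mathbf 1_{U\times U}(x,x')
$$
represents $\int(\psi-\bar\psi)g_1$ in the sense of (i). If $v\le\delta'$, then $\bar\psi=0$ and we are done.

Otherwise $Q$ is a grid of $\delta'$-cubes, with $v/\delta'$ cubes along each side. Let $E_i$ average a grid function over its first $i$ coordinates, with $E_0$ the identity. Since $E_d\bar\psi=0$, we have $\bar\psi=\sum_{i=1}^d(E_{i-1}-E_i)\bar\psi$. The $i$th term is bounded by 2 and sums to zero along every grid line in direction $i$. Summation by parts along these lines yields numbers $j_{UU'}$, indexed by adjacent cubes in $Q$, such that
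$$
|j_{UU'}|\le2v/\delta',\qquad\sum_U\bar\psi_Ua_U=\sum_{(U,U')}j_{UU'}(a_U-a_{U'})\quad\text{for all }(a_U).
$$
Moreover,
$$
\vartheta\int(\mathbf 1_{U\times U'}-\mathbf 1_{U\times U})\{g_0(x)-g_1(x')\}\,d\nu=\int_Ug_1-\int_{U'}g_1 .
$$
Thus $\Phi^{(2)}=\vartheta\sum j_{UU'}(\mathbf 1_{U\times U'}-\mathbf 1_{U\times U})$ represents $\int\bar\psi g_1$. The function $\Phi_\psi=\Phi^{(1)}+\Phi^{(2)}$ has the stated properties. ∎

### B.3 Proof of (ii)

We use two standard tools here and in the proof of (iii).

- **Coupling** (Berbee, 1979). Any $p$ terms of a $\beta$-mixing sequence whose indices are at least $q$ apart can be coupled with independent variables that have the same marginals. The coupling fails with probability at most $p\beta(q)$.
- **Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $A_t$ be independent centered $p_1\times p_2$ matrices of norm at most $L$. Let $v$ bound the norms of $\sum\mathbb EA_tA_t^\top$ and $\sum\mathbb EA_t^\top A_t$. Then $\mathbb P(\|\sum A_t\|\ge x)\le(p_1+p_2)\exp\{-x^2/(2v+2Lx/3)\}$.

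Let $T\in\{T_0,T_1\}$ be the length of the relevant series. Each fit decouples over disjoint regions, so we fix one region. We shall choose a vector $\mathbf B$ of spanning functions whose entries are bounded, and of which boundedly many are nonzero at any point. Let $\mathbf B_t$ be its value at observation $t$, taken as zero outside the region. Put
$$
\hat{\mathbf G}=\frac1{|J|\ell^D}\sum_{t\in J}\mathbf B_t\mathbf B_t^\top,\qquad\mathbf G=\mathbb E\hat{\mathbf G},\qquad\mathbf v=\frac1{|J|\ell^D}\sum_{t\in J}\mathbf B_ty_t .
$$
Every $J$ is an arithmetic progression with $|J|\ell^D\gtrsim T^{4\xi}$. Riemann sums of nonnegative polynomials of bounded degree, over sufficiently many equispaced nodes, are comparable to their integrals. Hence (C2) and (C3) give
$$
\theta^\top\mathbf G\theta\asymp\ell^{-D}\int_{\rm region}(\theta^\top\mathbf B)^2. \tag{15}
$$

*Polynomial fits.* The region is convex and has measure $\asymp\ell^D$. Take a basis that is orthonormal for the normalized measure. It is uniformly bounded, because on a convex body the supremum of a polynomial is comparable to its root mean square. By John's ellipsoid theorem, the constant depends only on the degree and the dimension. By (15), the eigenvalues of $\mathbf G$ are of order one. In this case put $K=1$, $\mathbf G_{\rm d}=\mathbf G$ and $\mathbf G_{\rm o}=0$, and let $\Theta$ be the whole coefficient space.

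*Additive fits on $I\times U\times U'$.* Each of $U$ and $U'$ consists of $K=(\delta'/h_*)^d$ cubes $Q$. For each of $g_0$ and $g_1$, use on every $I\times Q$ the Legendre basis that is orthonormal for the normalized measure. Let $\Theta$ be the subspace on which $\int_{U'}g_1(u,x')dx'=0$ for all $u$. Every additive function in the fitting space has a representation in $\Theta$.

The right side of (15) is comparable to $K$ times the average of $(g_0-g_1)^2$. This product is at most $2\|\theta\|^2$, and it equals $\|\theta\|^2$ on $\Theta$. Write $\mathbf G=\mathbf G_{\rm d}+\mathbf G_{\rm o}$, where $\mathbf G_{\rm o}$ holds the entries that couple $g_0$ with $g_1$. Then $\mathbf G_{\rm d}$ is block diagonal, with blocks of bounded size and eigenvalues of order one. By (C3), the entries of $\mathbf G_{\rm o}$ are $O(1/K)$.

*Concentration.* If $J$ is a full sample, split it into residue classes modulo $\lceil T^\xi\rceil$. Then $\hat{\mathbf G}$ is a convex combination of the Gram matrices of the classes. The other index sets already have gaps $2q$. Coupling each class with independent variables fails with total probability $\lesssim T\beta(\lceil T^\xi\rceil)\lesssim T^{-1/2-\gamma}$.

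Within a class, the Bernstein inequality applies with $L,v\lesssim T^{-4\xi}$. The number of regions, the number of classes and the dimensions are all $O(T)$. Thus, outside a negligible event, $\|\hat{\mathbf G}-\mathbf G\|\le T^{-\xi}$ on all regions.

It follows that $\theta^\top\hat{\mathbf G}\theta\asymp\theta^\top\mathbf G\theta\asymp\|\theta\|^2$ on $\Theta$. Hence the fit is unique and linear in $y$, and on each region
$$
\ell^D\sup\hat g^2\lesssim\ell^D\|\theta\|^2\asymp\int\hat g^2\lesssim\frac1{|J|}\sum_t(\theta^\top\mathbf B_t)^2\le\frac1{|J|}\sum_{t\text{ in the region}}y_t^2 .
$$
Summing over the regions gives the second assertion of (ii).

*Stability in the supremum norm.* Let $\max|y_t|\le1$, and let $\theta\in\Theta$ solve $\hat{\mathbf G}\theta=\mathbf v$. The normalized number of observations in the support of any basis function is at most $\|\hat{\mathbf G}\|\lesssim1$, since the indicator of that support has a coefficient vector of norm one. Hence $\|\mathbf v\|_\infty\lesssim1$, and the rows of $\hat{\mathbf G}$ have bounded $\ell_1$ norms. The rows of $\mathbf G$ do as well.

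From $\|\theta\|^2\lesssim\theta^\top\mathbf v$ we get $\|\theta\|\lesssim\sqrt K$, and therefore $\|\mathbf G_{\rm o}\theta\|_\infty\lesssim1$. Rewrite the normal equations as
$$
(\mathbf I+\mathbf A)\theta=\mathbf G_{\rm d}^{-1}(\mathbf v-\mathbf G_{\rm o}\theta),\qquad\mathbf A=\mathbf G_{\rm d}^{-1}(\hat{\mathbf G}-\mathbf G).
$$
The right side of the first equation has bounded entries. The row bounds and the spectral bound give, respectively,
$$
\|\mathbf A^j\|_{\infty\to\infty}\le C^j,\qquad\|\mathbf A^j\|_{\infty\to\infty}\lesssim\sqrt T\,(CT^{-\xi})^j .
$$
We use the first bound for $j\le1/\xi$. For larger $j$, the second bound is $O(2^{-j})$. The Neumann series for $(\mathbf I+\mathbf A)^{-1}$ is therefore bounded on $\ell_\infty$. Hence $\|\theta\|_\infty\lesssim1$, and so $\|\hat g\|_\infty\lesssim1$. ∎

### B.4 Proof of (iii)

On every region, $F$ is within $O(h_*^s)$ of the fitting space. By (ii), each fit in Step 2 therefore has bias $O(h_*^s)$, uniformly on the regions. For the plug-in estimate this gives $|\alpha_0|\lesssim h_*^s\|\Phi\|_1$. The $L^2$ bound in (ii) and Cauchy–Schwarz give $\|\alpha\|\lesssim\tau\|\Phi\|_2/\sqrt{T_0}$.

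For the corrected estimate, write $\Phi_t=\Phi(u_t,\cdot)$ and $e_t=(F-\hat F_t)(u_t,\cdot)$. The error is
$$
\frac1{T_0}\sum_t\frac{\Phi_t(W_t)}{p_t(W_t)}\zeta_t+\frac1{T_0}\sum_t\Big\{\frac{(\Phi_te_t)(W_t)}{p_t(W_t)}-\int\Phi_te_t\,d\nu\Big\}. \tag{16}
$$
Let $J_a$ be the dates congruent to $a$ modulo $2q$. The dates in $J_a\cup J_{a+q}$ are $q$ apart. When bounding probabilities for a given $a$, we may therefore treat their covariate pairs as independent. The total cost over all $a$ is $O(T_0\beta(q))=O(T_0^{-1/2-\gamma})$. Note also that $\|\Phi\|_\infty\lesssim T_0^{1/2-5\xi/2}\|\Phi\|_*$.

*The first sum.* Bernstein's inequality gives, with probability $1-O(e^{-T_0^\xi})$,
$$
\sum_{t\in J_a}\Phi_t(W_t)^2\lesssim\sum_{t\in J_a}\int\Phi_t^2d\nu+T_0^\xi\|\Phi\|_\infty^2 .
$$
Summing over $a$ gives $\sum_t\Phi_t(W_t)^2\lesssim T_0\|\Phi\|_*^2$. The first term of (16) is thus a linear form in $\zeta/\tau$ with coefficient norm $\lesssim\|\Phi\|_*/\sqrt M$.

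*The second sum.* For $t\in J_a$, write $e_t(\cdot)=\mathbf e_t(\cdot)^\top(1,\zeta/\tau)$. The vector $\mathbf e_t$ collects the bias and the noise weights of the fit on $J_{a+q}$, and depends only on the covariates of that class. Whenever (ii) holds for that fit, (9) gives
$$
\|\mathbf e_t(\cdot)\|\lesssim h_*^s+\tau(|J_{a+q}|h_*^D)^{-1/2}\lesssim\tau T_0^{-2\xi}
$$
uniformly on the regions.

Condition on the covariates of $J_{a+q}$. The coefficient vectors of the terms in braces in (16), for $t\in J_a$, are then independent and centered. The Bernstein inequality applies to them with
$$
L\lesssim\tau T_0^{-2\xi}\|\Phi\|_\infty,\qquad v\lesssim\tau^2T_0^{1-4\xi}\|\Phi\|_2^2 .
$$
With probability $1-O(T_0e^{-T_0^\xi})$, their sum has norm
$$
\lesssim\sqrt{vT_0^\xi}+LT_0^\xi\lesssim\tau T_0^{1/2-3\xi/2}\|\Phi\|_* .
$$
Adding the $2q$ classes and dividing by $T_0$, we find that the second term of (16) contributes $O(\|\Phi\|_*/\sqrt M)$ to $|\alpha_0|+\|\alpha\|$. A union bound over the classes and the $O(T_0)$ functions $\Phi$ completes the proof. ∎
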